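\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esh}{\varepsilon_{\mathrm{Sh}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\lead}{lead}

\begin{document}

\title{The Potential Thresholds of Turbo-like Codes over the Binary Erasure Channel Are Well-Ordered}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which numbers occur as potential thresholds of spatially coupled turbo-like codes when the component encoder varies. We consider the unpunctured parallel, serial and symmetrized braided ensembles of Moloudi \emph{et al.} over the binary erasure channel, with identical component encoders, which are recursive in the first two cases. For each ensemble we prove that the set of thresholds is well-ordered, of order type $\omega^\omega$. Its closure consists of the Shannon limit and the thresholds of multidimensional convolutional codes. In the serial and braided ensembles, only finitely many inequivalent encoders share a threshold. In the parallel ensemble the same holds among the encoders whose threshold is not set by the stability condition.
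\end{abstract}

\section{Introduction}

Spatial coupling lets an iterative decoder operate up to the potential threshold of the uncoupled system \cite{Yedla}. Moloudi, Lentmaier and Graell i Amat \cite{MLG} established this over the binary erasure channel (BEC) for parallel concatenated codes (PCCs), serially concatenated codes (SCCs) and braided convolutional codes (BCCs) with identical component encoders. Each component encoder is thereby assigned a number $\eps^*$. For example, the PCC with generator matrix $(1,5/7)$ has $\eps^*=0.6554$.

Later work computed thresholds for further encoders and rates \cite{MLG17}, and approached capacity by adding repetition to the ensemble \cite{Qiu}; see \cite{Survey} for a survey. To our knowledge, the set of all values of $\eps^*$ has not been studied. There are infinitely many encoders, and one might expect their thresholds to be dense in some interval.

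In this paper we show that they are nowhere dense and have a rigid order structure. For each of the three ensembles of \cite{MLG}, the thresholds form a well-ordered set of order type $\omega^\omega$. Thus every nonempty family of encoders has a worst member, and every threshold is followed by a gap. Thresholds accumulate only from below, but they do so at every finite depth: there are limits of limits of limits, and so on. Apart from the Shannon limit, each limit is the threshold of a multidimensional convolutional code. One of them is determined by bond percolation on the square lattice.

The model for this statement is the J{\o}rgensen--Thurston theorem that the volumes of hyperbolic 3-manifolds have order type $\omega^\omega$ \cite{Thurston}. Fujiwara and Sela \cite{FS} proved an analogue for growth rates of groups. We follow the plan of those proofs, which combines compactness with strict monotonicity under quotients. Our passage to polynomials in several variables follows the work of Boyd, Lawton and Smyth on Mahler measures \cite{Boyd,Lawton,Smyth}. Monotonicity under covering maps is known for percolation thresholds \cite{BS,MS}, and we prove a counterpart for the erasure entropy of convolutional codes. We also need two estimates that are uniform in the encoder memory. One is an expansion at small erasure probability. The other uses Friedgut's theorem \cite{Friedgut}, in the spirit of the sharp-threshold method of \cite{RM}.

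\section{Check Vector Representation}

The component codes of \cite{MLG} have rate $1/2$ or $2/3$, so each is defined by one parity-check equation. In this section we allow this equation to have several variables.

Let $\Gamma$ be a free abelian group of finite rank $r\ge0$, and let $R=\F_2[\Gamma]$ be the ring of Laurent polynomials with monomials $D^t$, $t\in\Gamma$. We order $\Gamma$ by embedding it in the real line, and call its elements \emph{times}. A \emph{check vector} of dimension $r$ is a vector $h\in R^n$ with nonzero entries, where $n\in\{2,3\}$. The syndrome of $c\in R^n$ is $\sum_k c_kh_k$, and $c$ is a codeword if its syndrome is zero. The \emph{position} $(t,k)\in\Gamma\times[n]$ has type $k$ and \emph{column} $D^th_k$. The weight of a vector is its total number of monomials. We write $d(h)$ for the least weight of a nonzero vector proportional to $h$ over the fraction field of $R$.

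For $\Gamma=\Z$ we obtain the usual encoders. The vector $h=(P,Q)$ describes the generator matrix $(1,P/Q)$. The vector $(h_1,h_2,h_3)$ describes the rate-$2/3$ systematic encoder with parity sequence $(h_1u_1+h_2u_2)/h_3$.

\begin{definition}
A check vector $(P,Q)$ is \emph{admissible} if it is recursive, i.e., $P/Q\notin R$. Every check vector with $n=3$ is admissible.
\end{definition}

The encoders that we exclude violate the condition $f(0;\eps)=0$ of \cite{MLG}, in the PCC and SCC ensembles if they are not recursive, and in the BCC ensemble if an entry of $h$ is zero.

\begin{definition}
Two check vectors are \emph{equivalent} if they are related by a sequence of the following operations and their inverses: passing to a proportional vector, multiplying one entry by a monomial, and applying an injective homomorphism to $\Gamma$ (such as $D\mapsto D^k$). A check vector $h$ is \emph{reduced} if
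\begin{itemize}
\item[R1)] every entry contains the monomial $1$;
\item[R2)] the exponents that occur in $h$ generate $\Gamma$;
\item[R3)] no vector obtained by deleting some, but not all, monomials of $h$ is proportional to $h$.
\end{itemize}
\end{definition}

Equivalence preserves admissibility. Every $h$ is equivalent to a reduced vector of weight $d(h)$: take a proportional vector of least weight, shift its entries, and restrict $\Gamma$.

Let $E$ be the random set of erased positions, where a position of type $k$ is erased with probability $z_k$, independently of the others. Let $W(E)\subset R$ be the $\F_2$-span of their columns. For a finite set $\Lambda\subset\Gamma$ put
\[
E_\Lambda=E\cap(\Lambda\times[n]),\qquad \rk(\Lambda)=\Ex\dim W(E_\Lambda).
\]
We call $|E_\Lambda|-\dim W(E_\Lambda)$ the nullity of $E_\Lambda$. It is the dimension of the space of codewords supported on $E_\Lambda$. A \emph{box} is a set $\{0,\dots,M-1\}^r$ in some basis of $\Gamma$. Throughout, $S$ is the set consisting of $0$ and the exponents of $h$. Limits like the one below are standard for amenable groups \cite{Elek}.

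\begin{lemma}\label{basic}
There is a function $\rho=\rho_h(z)$ with the following properties.
\begin{itemize}
\item[(a)] $\rk(\Lambda)/|\Lambda|\to\rho$ along growing boxes. Both $\rho$ and $\varphi=\sum_kz_k-\rho$ are nondecreasing, and hence $1$-Lipschitz, in each $z_k$.
\item[(b)] $|\Lambda|\rho\le\rk(\Lambda)\le|\Lambda+S|\rho$ for every finite $\Lambda$.
\item[(c)] $\rk(\Lambda)\le|\Lambda|\rho+\Ex\dim\big(W(E_\Lambda)\cap W(E\setminus E_\Lambda)\big)$.
\item[(d)] $\Ex\dim(A\cap W(E))\le\rho\dim A$ for every fixed finite-dimensional subspace $A\subset R$.
\item[(e)] $\rho\le1$, and $\rho<1$ if all $z_k<1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Order the positions by time, and by type at equal times. Call an erased position \emph{new} if its column is not in the span of the earlier erased columns. Let $\rho$ be the expected number of new positions at time $0$.

Inserting the positions of $E_\Lambda$ in order shows that at most $\dim W(E_\Lambda)$ of them are new. Doing the same modulo $W(E\setminus E_\Lambda)$ shows that at least $\dim W(E_\Lambda)-\dim(W(E_\Lambda)\cap W(E\setminus E_\Lambda))$ of them are new. This gives (c) and the first inequality of (b). A linear dependence involves finitely many columns. Hence, deep inside a box, being new differs with vanishing probability from being new within the box. This gives the limit in (a). Monotonicity holds because rank and nullity both increase with $E$.

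For a subspace $A\subset R$, let $\lead A$ be the set of smallest exponents of its nonzero elements, so that $|\lead A|=\dim A$. Put $\rho'=\Pr(0\in\lead W(E))$. Since $\lead W(E_\Lambda)\subset\Lambda+S$, we have $\rk(\Lambda)\le|\Lambda+S|\rho'$. Conversely, $\Pr(t\in\lead W(E_\Lambda))$ tends to $\rho'$ for $t$ deep inside a box. Thus $\rho'=\rho$, which completes (b). Part (d) follows from
\[
\lead(A\cap W(E))\subset\lead A\cap\lead W(E).
\]
Finally, $0\notin\lead W(E)$ if none of the finitely many columns that contain the monomial $1$ is erased. This gives (e).
\end{IEEEproof}

The function $\varphi=\varphi_h$ is the erasure entropy per trellis section. By (a), it does not depend on the ordering. It is also unchanged by equivalence, since the first two operations at most relabel positions and the third produces independent copies of the code.

Let $f_k(z)$ be the probability that $h_k\in W(E\setminus\{(0,k)\})$. For $\Gamma=\Z$ this is the transfer function of the BCJR decoder on a long terminated trellis, and it is rational on $(0,1)^n$ \cite{Kurkoski,MLG17}. Differentiating the expected nullity on a box, integrating, and passing to the limit gives the area theorem \cite{AKB},
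\begin{equation}\label{area}
\partial\varphi/\partial z_k=f_k .
\end{equation}

\section{Erasure Entropy of the Component Codes}

In this section we first compare a check vector with its quotients. We then derive the two estimates that are uniform in $h$.

\subsection{Quotients}

A homomorphism $\pi:\Gamma\to\Gamma'$ of free abelian groups acts on check vectors by $D^t\mapsto D^{\pi(t)}$. A sequence of homomorphisms $\pi_j$ on $\Gamma$ is \emph{escaping} if each $t\neq0$ lies in only finitely many of their kernels.

\begin{lemma}\label{conv}
If $\pi_j$ is escaping, then $\varphi_{\pi_j(h)}\to\varphi_h$ uniformly.
\end{lemma}
\begin{IEEEproof}
Fix a box $\Lambda$. For large $j$ the map $\pi_j$ is injective on $\Lambda+S$, so the columns at times in $\Lambda$ satisfy the same relations as their images. By Lemma~\ref{basic}(b), both $\rho_h$ and $\rho_{\pi_j(h)}$ lie between $\rk(\Lambda)/|\Lambda+S|$ and $\rk(\Lambda)/|\Lambda|$. Now let $\Lambda$ grow.
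\end{IEEEproof}

A \emph{circuit} is a minimal support of a nonzero codeword. Being equal or lying in a common circuit is an equivalence relation on the elements of a finite matroid \cite[Sec.~4.1]{Oxley}. Since circuits are finite, it is also an equivalence relation $\sim$ on positions.

\begin{lemma}\label{connected}
If $h$ is reduced, then any two positions of type $1$ lie in a common circuit.
\end{lemma}
\begin{IEEEproof}
By translation invariance, $\Gamma_0=\{t:(t,1)\sim(0,1)\}$ is a subgroup. Let $l\ne1$. The codeword with entries $h_l$ and $h_1$ in types $1$ and $l$ contains a circuit. This circuit uses both types, because columns of one type are independent. After a translation it gives a relation $a_lh_1=b_lh_l$ in which $a_l$ contains the monomial $1$.

The exponents of $a_l$ lie in $\Gamma_0$. If $s$ and $s'$ are exponents of $b_l$, translating $(s,l)\sim(0,1)$ gives $(s'-s,1)\sim(s',l)\sim(0,1)$. Hence the exponents of $b_l$ lie in one coset $s_l+\Gamma_0$. Let $h_1'$ be the part of $h_1$ on $\Gamma_0$, and let $h_l'$ be the part of $h_l$ on $-s_l+\Gamma_0$. Restricting the relation to $\Gamma_0$ gives $a_lh_1'=b_lh_l'$. So $h'$ is proportional to $h$, and $h_1'\ne0$ by R1. By R3 we get $h'=h$. By R1 each coset $-s_l+\Gamma_0$ equals $\Gamma_0$, and by R2 we get $\Gamma_0=\Gamma$.
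\end{IEEEproof}

\begin{lemma}\label{cover}
Let $\pi:\Gamma\to\Gamma'$ be onto, and let $h'=\pi(h)$ have nonzero entries. Then $\varphi_h\le\varphi_{h'}$. If $h$ is reduced and $\pi$ is not injective, the inequality is strict on $(0,1)^n$.
\end{lemma}
\begin{IEEEproof}
By induction we may assume that $\Gamma=\Gamma'\times\Z$ and that $\pi$ sets the last variable $\sigma$ equal to $1$. Take a box $\Lambda=\Lambda'\times\{0,\dots,M-1\}$ with $M$ even. Over each position of $\Lambda'\times[n]$ lies a \emph{fibre} of $M$ positions. For a set $X$ of positions write $\nu(X)=\dim W(X)$, and let $\rk'$ refer to $h'$.

Suppose first that each fibre of type $k$ is erased as a whole with probability $z_k$. Independent columns of $h'$ lift to fibres whose union is independent. Indeed, a relation with coefficients in $\F_2[\sigma]$ can be divided by the largest common power of $1+\sigma$ and then evaluated at $\sigma=1$. So the expected rank is at least $M\rk'(\Lambda')$.

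Next we remove the correlation inside the fibres, using a standard inequality for submodular functions \cite{Lovasz}. Let $e_1,\dots,e_M$ be a fibre, let $X$ be disjoint from it, and put $X_i=X\cup\{e_1,\dots,e_i\}$. For every subset $Y$ of the fibre,
\[
\nu(X\cup Y)\ge\nu(X)+\sum_{e_i\in Y}\big(\nu(X_i)-\nu(X_{i-1})\big).
\]
If each $e_i$ lies in $Y$ with probability $z_k$, the right side has mean $(1-z_k)\nu(X)+z_k\nu(X_M)$. We apply this to one fibre at a time. Every erasure law with independent fibres and the correct marginals therefore has expected rank at least $M\rk'(\Lambda')$. Independent erasures give $\rho_h\ge\rho_{h'}$.

For strictness, split each fibre of type $1$ into consecutive pairs $\{e,e'\}$. Independently with probability $\theta$, tie a pair so that its two positions are erased together. The derivative of the expected rank in $\theta$ is $-z_1(1-z_1)\sum\Ex\Delta$, summed over the pairs. Here
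\[
\Delta=\nu(X\cup e)+\nu(X\cup e')-\nu(X)-\nu(X\cup\{e,e'\})\ge0,
\]
and $X$ is the erased set outside the pair.

By Lemma~\ref{connected}, some circuit $\mathcal C$ contains $e$ and $e'$. The columns of $\mathcal C\setminus\{e'\}$ are independent, and they sum to the column of $e'$. So there is a linear functional on $R$ that is $1$ on the columns of $e$ and $e'$ and $0$ on the other columns of $\mathcal C$. We choose it to vanish on all but finitely many monomials. It is then nonzero on a finite set $\mathcal C'$ of columns. If $X$ contains $\mathcal C\setminus\{e,e'\}$ and avoids $\mathcal C'$, then $\Delta=1$.

Use translates of the same $\mathcal C$ and $\mathcal C'$ for all pairs. For $\theta\le1/2$ and every pair far enough from the boundary, this event has probability bounded below independently of $M$. Integrating over $\theta\in[0,1/2]$ gives $\rk(\Lambda)\ge M\rk'(\Lambda')+c|\Lambda|$ for large $M$, with $c>0$ independent of $M$.
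\end{IEEEproof}

\subsection{Small Erasure Probabilities}

For an admissible $h=(P,Q)$, let $w(t)$ be the weight of $(1+D^t)P/Q$ whenever this lies in $R$. Put $\kappa(y)=\sum_t y^{w(t)}$, summed over all such $t>0$. For $n=3$, let $\kappa\in\{0,1,3\}$ be the number of pairs $k<l$ for which $h_k/h_l$ is a monomial. The letter $C$ denotes absolute constants.

\begin{lemma}\label{small}
Let $h$ be admissible, $0\le x\le1$ and $0\le y\le4/5$. For $n=2$,
\[
|\varphi(x,y)-\kappa(y)x^2|\le Cx^3,\qquad\kappa(y)\le Cy.
\]
For $n=3$, $|\varphi(x,x,x)-\kappa x^2|\le9x^3$.
\end{lemma}
\begin{IEEEproof}
Let $n=2$. Expand $a=P/Q$ as a series in increasing powers of $D$. It has finitely many terms below any bound, and infinitely many in total.

If $w(t)\le w$, the supports of $a$ and $D^ta$ meet. Their first common point is preceded by $i\le w$ points of one support and $i'\le w$ points of the other, and $(i,i')$ determines $t$. Hence at most $(w+1)^2$ values of $t$ have $w(t)\le w$. Since $w(t)\ge1$, this bounds $\kappa(y)$ and $\kappa(\sqrt y)$.

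Codewords whose inputs start at different times are independent. So $\varphi$ is at least the probability that some codeword with input $1+D^t$, $t>0$, is fully erased. Bonferroni's inequality gives $\varphi\ge\kappa(y)x^2-\kappa(\sqrt y)^2x^3$.

For the upper bound, take a nonzero codeword $(u,v)$, so that $v=au$. We run through time while maintaining a partition of the support of $u$ into clusters, starting from singletons. A cluster $X$ is \emph{active} at time $\tau$ if $\sum_{t\in X}D^ta$ contains $D^\tau$. If several clusters are active at $\tau$, we merge them. If exactly one is active, we call $\tau$ a \emph{step} of that cluster. Every step lies in the support of $v$ and belongs to only one cluster.

Suppose that no cluster ever reaches size three. A singleton that never merges makes infinitely many steps, which is impossible. So the final clusters are pairs, and each makes finitely many steps. Such a pair, together with its steps and those of its two singletons, is a codeword of input weight two contained in $(u,v)$.

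Otherwise, consider the first merger that creates a cluster of size at least three, at time $\tau$ say. It involves three singletons, or a pair and a singleton, or two pairs. Given $\tau$, a singleton active at $\tau$ and its earlier steps are determined by the number $i$ of these steps. A pair active at $\tau$ and its history are determined by $(i_1,i_2,i_3)$, the numbers of steps of its two singletons and of the pair itself. The input positions and steps of the clusters involved are all distinct, and they form a pattern contained in $(u,v)$. Summed over the patterns with a given $\tau$, the probability of being fully erased is at most
\[
\frac{x^3}{(1-y)^3}+\frac{x^3}{(1-y)^4}+\frac{x^4}{(1-y)^6}\le Cx^3.
\]
Remove from $E_\Lambda$ the first input position of every erased pattern and of every erased codeword of input weight two. No nonzero codeword remains, so the nullity is at most the number of removed positions. Its mean is at most $(\kappa(y)x^2+Cx^3)|\Lambda|$.

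Now let $n=3$, and shift each $h_k$ to have smallest exponent $0$. With the order of positions reversed, $\varphi$ is the expected number of erased positions $(0,k)$ whose column is spanned by later erased columns. Comparing constant terms shows that such a dependence uses exactly one other position $(0,l)$, with $l>k$. Then $h_k+h_l$ is spanned by erased columns at positive times. If $h_k\ne h_l$, Lemma~\ref{basic}(d) bounds the probability of this last event by $\rho\le3x$. Hence $\varphi\le\kappa x^2+9x^3$. The pairs with $h_k=h_l$ give $\varphi\ge\kappa x^2-x^3$.
\end{IEEEproof}

\subsection{Check Vectors of Large Weight}

The next lemma says that, unless $\rho$ is close to $1$, it can be read off a bounded number of trellis sections, whatever the memory. These sections need not be consecutive.

We use Friedgut's theorem in the following form \cite{Friedgut}, \cite[Sec.~10.3]{ODonnell}. Let $\Omega$ be a finite probability space whose points have probability at least $p$. A $\pm1$-valued function on $\Omega^N$ with total influence at most $I$ agrees, with probability at least $1-\delta$, with a function of at most $b(p,I,\delta)$ coordinates. The total influence is the sum over the coordinates of the expected variance in that coordinate.

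\begin{lemma}\label{local}
For $z\in(0,1)^n$ and $\eta>0$ there is a $K$ with the following property. For every check vector with $\rho(z)\le1-\eta$ there is a nonempty $\Lambda\subset\Gamma$ with $|\Lambda|\le K$ and $\rk(\Lambda)\le(\rho(z)+\eta)|\Lambda|$.
\end{lemma}
\begin{IEEEproof}
Choose $\delta>0$ with $z_k+\delta<1$ for all $k$, $n\delta\le\eta/2$, and $(3n+2)\delta\le\eta^2/4$. A subscript $s\in[0,\delta]$ means that $s$ is added to every $z_k$. For finite $J\subset\Gamma$, let $V_J(E)$ be the space of vectors supported on $J\times[n]$ whose syndrome lies in $W(E)$. The quantity
\[
\lambda(K,s)=\sup_{1\le|J|\le K}\Ex_s\dim V_J(E)/|J|\in[0,n]
\]
is nondecreasing in $K$ and $s$. Put $M=\lceil n/\delta\rceil$ and $s_i=i\delta/M$. Below we define $1=K_0\le K_1\le\dots\le K_M$ recursively, depending only on $z$ and $\delta$. For some $i<M$,
\begin{equation}\label{pigeon}
\lambda(K_{i+1},s_{i+1})\le\lambda+\delta,\quad\text{where }\lambda=\lambda(K_i,s_i).
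\end{equation}
Fix $J$ with $1\le|J|\le K_i$ and $\Ex_{s_i}\dim V_J\ge(\lambda-\delta)|J|$.

\emph{Step 1: $V_J$ depends on few times.} At most $q=2^{nK_i}$ vectors $c$ are supported on $J\times[n]$. Each event $\{c\in V_J(E)\}$ is the increasing limit of the increasing events $\{c\in V_J(E_B)\}$ as the finite set $B$ exhausts $\Gamma$. Choose $B$ so large that the sum over $c$ of the approximation errors has average at most $\delta/6$ over $s\in[s_i,s_{i+1}]$. The sum of the $s$-derivatives of the probabilities of the approximating events has average at most $qM/\delta$. By Markov's inequality, for some $s$ in this interval the two sums are at most $\delta/2$ and $3qM/\delta$. We fix this $s$.

Let $\Omega$ be the set of erasure patterns at one time. By Russo's formula and the Efron--Stein inequality, the derivative bounds the total influence. Apply Friedgut's theorem to each event with error $\delta/(2q)$. We obtain a set $B_0\supset J\cup\{0\}$ such that $V_J(E)$ equals a function of $E_{B_0}$ with probability at least $1-\delta$. Its size is at most a number $b$ that depends only on $K_i$, $z$ and $\delta$.

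The $m$-fold sumset $mB_0$ has at most $(m+1)^b$ elements. Hence, for some $m$ bounded in terms of $b$ and $\delta$, the sets $\Lambda_0=mB_0$ and $\Lambda=\Lambda_0+B_0$ satisfy $|\Lambda|\le(1+\delta)|\Lambda_0|$. Let $K_{i+1}\ge K_i$ be the resulting bound on $|\Lambda|$.

\emph{Step 2: resampling.} Let $E'$ agree with $E$ at times in $\Lambda$ and be an independent copy elsewhere. Put
\[
Y=V_\Lambda(E)\cap V_\Lambda(E'),\qquad Y_t=V_{J+t}(E)\cap V_{J+t}(E').
\]
For $t\in\Lambda_0$ we have $Y_t\subset Y$, and $Y_t=V_{J+t}(E)$ with probability at least $1-2\delta$. So $\Ex_s\dim Y_t\ge(\lambda-(2n+1)\delta)|J|$.

The dimension of a space of vectors is the number of first positions of its nonzero elements. Each position lies in at most $|J|$ of the sets $(J+t)\times[n]$. Therefore $|J|\dim Y\ge\sum_{t\in\Lambda_0}\dim Y_t$, and $\Ex_s\dim Y\ge(\lambda-(3n+1)\delta)|\Lambda|$. With \eqref{pigeon} this gives
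\begin{equation}\label{quot}
\Ex_s\dim\big(V_\Lambda(E')/Y\big)\le(3n+2)\delta|\Lambda|\le\eta^2|\Lambda|/4.
\end{equation}

\emph{Step 3: the outside contributes little.} The space
\[
A=W(E'\setminus E'_\Lambda)\cap W(\Lambda\times[n])
\]
is independent of $E$. The syndromes of $V_\Lambda(E')$ include $A$, and those of $Y$ lie in $W(E)$. So $\dim\big(A/(A\cap W(E))\big)$ is at most $\dim(V_\Lambda(E')/Y)$. Conditioning on $A$ and using Lemma~\ref{basic}(d) and \eqref{quot}, we get
\[
(1-\rho_s)\,\Ex_s\dim A\le\eta^2|\Lambda|/4.
\]
Since $\rho_s\le\rho(z)+\eta/2\le1-\eta/2$, it follows that $\Ex_s\dim A\le\eta|\Lambda|/2$. Lemma~\ref{basic}(c), applied to $E'$, now gives
\[
\rk(\Lambda)\le\rk_s(\Lambda)\le(\rho_s+\eta/2)|\Lambda|\le(\rho(z)+\eta)|\Lambda|.
\]
Take $K=K_M$.
\end{IEEEproof}

\begin{lemma}\label{large}
Let $d(h^{(j)})\to\infty$, and let $\varphi_{h^{(j)}}\to\varphi_\infty$ uniformly. If $n=2$, then $\varphi_\infty(x,y)=(x+y-1)^+$. If $n=3$, then $\varphi_\infty(x,x,x)\le\max\{3x-1,x^2\}$.
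\end{lemma}
\begin{IEEEproof}
By continuity we may assume $z\in(0,1)^n$. By Lemma~\ref{local}, either $\varphi\le\sum_kz_k-1+\eta$, or $\varphi-\eta$ is at most the expected nullity per time on some $\Lambda$ with $|\Lambda|\le K$.

For $n=2$, every nonzero codeword is proportional to $(Q,P)$, so this nullity is zero once $d(h)>2K$. The matching lower bound follows from $\varphi\ge0$ and $\rho\le1$.

For $n=3$, two non-proportional codewords on $\Lambda\times[3]$ have a cross product that is proportional to $h$ and has weight at most $6K^2$. So for $d(h)>6K^2$ all codewords on $\Lambda\times[3]$ are proportional. If they are not all zero, they have two nonzero entries $k$ and $l$ whose smallest exponents differ by a fixed $\tau$. The nullity is then at most the number of $t\in\Lambda$ for which $(t,k)$ and $(t+\tau,l)$ are both erased. Its mean is $x^2|\Lambda|$.
\end{IEEEproof}

\section{Potential Thresholds}

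In \cite{MLG}, each ensemble is reduced to a recursion $x\mapsto f(g(x);\eps)$ with potential
\[
U(x;\eps)=xg(x)-G(x)-F(g(x);\eps),
\]
where $F$ and $G$ are the integrals of $f$ and $g$ from $0$. By \eqref{area}, they can be expressed through $\varphi$ as follows.

\emph{PCCs} ($n=2$). The recursion is $x\mapsto f_1(\eps x,\eps)$, so
\[
F(x;\eps)=\varphi(\eps x,\eps)/\eps,\qquad G(x)=x^2/2.
\]

\emph{SCCs} ($n=2$). The recursion is $x\mapsto\eps f_1(\eps g(x),\eps)$ with $g(x)=(f_1+f_2)(x,x)/2$, so
\[
F(x;\eps)=\varphi(\eps x,\eps),\qquad G(x)=\varphi(x,x)/2.
\]

\emph{BCCs} ($n=3$). With the symmetrization of \cite{MLG}, the recursion is $x\mapsto(f_1+f_2+f_3)(\eps x,\eps x,\eps x)/3$, so
\[
F(x;\eps)=\varphi(\eps x,\eps x,\eps x)/(3\eps),\qquad G(x)=x^2/2.
\]

The Shannon limit $\esh$ is $2/3$, $3/4$ and $2/3$, respectively. We use these formulas for admissible vectors of every dimension. Put $G^*(x)=\max_{0\le y\le1}(xy-G(y))$ and
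\[
\ell_h(x;\eps)=\frac{F(x;\eps)}{G^*(x)},\qquad L_h(\eps)=\sup_{0<x\le1}\ell_h(x;\eps).
\]

\begin{lemma}\label{load}
Let $h$ be admissible and $0<\eps\le4/5$.
\begin{itemize}
\item[(a)] $|\ell_h(x;\eps)-\ell_h(0;\eps)|\le C\sqrt x$, where we set $\ell_h(0;\eps)$ equal to $2\eps\kappa(\eps)$ for PCCs, $0$ for SCCs, and $2\eps\kappa/3$ for BCCs.
\item[(b)] If $\varphi_h$ converges uniformly along a sequence of admissible vectors, then $\ell_h(\cdot\,;\eps)$ converges uniformly on $[0,1]$.
\item[(c)] $L_h$ is continuous, $L_h(\theta\eps)\le\theta L_h(\eps)$ for $0<\theta\le1$, and $L_h(\esh)>1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For PCCs and BCCs, $G^*(x)=x^2/2$, and (a) follows from Lemma~\ref{small}. For SCCs that lemma gives $F(x;\eps)\le Cx^2$ and $G(y)\le Cy^3$ on $[0,1]$, with $C\ge1$. Taking $y=\sqrt{x/(2C)}$ yields $G^*(x)\ge x^{3/2}/\sqrt{8C}$, and (a) follows.

On an interval $[x_0,1]$ with $x_0>0$, the function $G^*$ is bounded away from zero uniformly in $h$. There $\ell_h$ depends continuously on $\eps$ and on $\varphi$ in the uniform norm. Together with (a), this proves (b) and the continuity of $L_h$.

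For PCCs and BCCs, the monotonicity of $\varphi$ gives $F(x;\theta\eps)\le F(\theta x;\eps)/\theta$, while $G^*(\theta x)=\theta^2G^*(x)$. For SCCs, $F(x;\theta\eps)\le F(\theta x;\eps)$, and $G^*(\theta x)\le\theta G^*(x)$ because $G^*$ is convex and $G^*(0)=0$. In all cases $\ell_h(x;\theta\eps)\le\theta\ell_h(\theta x;\eps)$.

Finally, let $\rho<1$ be the value of $\rho_h$ when all $z_k=\esh$. Then $\ell_h(1;\esh)$ equals $4-3\rho$ for PCCs and $2-\rho$ for BCCs. For SCCs, $G^*(1)=\max_y\rho_h(y,y)/2\le1/2$, so $\ell_h(1;\esh)\ge3-2\rho$.
\end{IEEEproof}

\begin{definition}
The \emph{potential threshold} $\eps^*(h)\in(0,\esh)$ is the unique solution of $L_h(\eps)=1$. It is \emph{stability-limited} if $\ell_h(0;\eps^*(h))=1$.
\end{definition}

For $\Gamma=\Z$ this is the threshold of \cite{MLG}. That threshold is the supremum of the $\eps$ for which $f(g(x);\eps)<x$ on an initial interval and $U>0$ beyond that interval. Now $G$ is convex and $g$ increases continuously from $0$ to $1$, so
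\[
U(x;\eps)=G^*(g(x))-F(g(x);\eps).
\]
If $L_h(\eps)>1$, then $U$ takes a negative value and the condition fails. If $L_h(\eps)<1$, then $U>0$ on $(0,1]$. The rational function $x-f(g(x);\eps)$ has constant sign near $0$. This sign is that of $U'$, so it is positive and the condition holds.

\begin{proposition}\label{prop}
Let all the vectors below be admissible.
\begin{itemize}
\item[(a)] If $\pi$ is onto, then $\ell_{\pi(h)}\ge\ell_h$ and $\eps^*(\pi(h))\le\eps^*(h)$. The last inequality is strict if $h$ is reduced, $\pi$ is not injective, and $\eps^*(h)$ is not stability-limited.
\item[(b)] If $\pi_j$ is escaping, then $\eps^*(\pi_j(h))\to\eps^*(h)$.
\item[(c)] If $d(h^{(j)})\to\infty$, then $\eps^*(h^{(j)})\to\esh$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
(a) Increasing $\varphi$ increases $F$ and does not increase $G^*$, so Lemma~\ref{cover} gives the weak inequalities. If $\eps=\eps^*(h)$ is not stability-limited, then $\ell_h(x;\eps)=1$ for some $x>0$. The value $F(x;\eps)$ involves $\varphi$ at a point of $(0,1)^n$. By the strict part of Lemma~\ref{cover}, $L_{\pi(h)}(\eps)>1$.

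(b) By Lemmas~\ref{conv} and~\ref{load}(b), $L_{\pi_j(h)}\to L_h$ pointwise, and $L_h$ is strictly increasing.

(c) The functions $\varphi$ are uniformly Lipschitz, so it suffices to treat a subsequence along which they converge uniformly. By Lemma~\ref{large}, the limit of $\ell(x;\esh)$ for $x>0$ is at most
\[
\frac{(2x-1)^+}{x^2},\qquad\frac{(3x-1)^+}{2x},\qquad\max\Big\{\frac{2x-1}{x^2},\frac49\Big\}
\]
for PCCs, SCCs and BCCs, respectively. Each of these is at most $1$. So $L_{h^{(j)}}(\esh)\to1$ by Lemma~\ref{load}. Part (c) of that lemma also gives $\eps^*(h)\ge\esh/L_h(\esh)$.
\end{IEEEproof}

\begin{example}
The columns of the reduced vector $h=(1+D_1,1+D_2)$ are the edges of the square lattice. The rank of a set of edges is the number of vertices minus the number of clusters. Hence
\[
\varphi_h(x,y)=x+y-1+\Ex\big[1/N_0\big],
\]
where $N_0$ is the size of the cluster of the origin in bond percolation with parameters $x$ and $y$ in the two directions. The substitutions $D_1=D^j$, $D_2=D^{j+1}$ are onto and escaping. So the thresholds of the encoders
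\[
\Big(1,\ \frac{1+D^j}{1+D^{j+1}}\Big),\qquad j=1,2,\dots,
\]
converge to $\eps^*(h)$ and never exceed it. For SCCs they are all strictly smaller.
\end{example}

\section{The Set of Thresholds}

\begin{theorem}\label{main}
Fix one of the three ensembles, and let $\T$ be the set of potential thresholds of the admissible check vectors with $\Gamma=\Z$.
\begin{itemize}
\item[(a)] $\T$ is well-ordered and has order type $\omega^\omega$. Its supremum is $\esh$ and is not attained.
\item[(b)] The closure of $\T$ consists of $\esh$ and the thresholds of the admissible check vectors of all dimensions. In particular, it is countable.
\item[(c)] For SCCs and BCCs, each value in $\T$ is the threshold of only finitely many inequivalent encoders. For PCCs, the same holds among the encoders whose threshold is not stability-limited.
\end{itemize}
\end{theorem}

The proof uses one lemma to raise the dimension and one to lower it.

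\begin{lemma}\label{up}
Every infinite sequence of inequivalent reduced admissible vectors of bounded weight has a subsequence of the form $\pi_j(h)$. Here $h$ is reduced, admissible and of the same weight as each $\pi_j(h)$, and the $\pi_j$ are onto, not injective, and escaping.
\end{lemma}
\begin{IEEEproof}
Pass to a subsequence in which the weight of each entry is constant. Form a \emph{free} vector over a group $\Z^N$ by replacing each occurrence of a monomial other than $1$ by its own variable. By R2, the $j$th vector is the image of the free vector under a surjection, with kernel $N_j$ say. The kernels are distinct, because the vectors are inequivalent.

By a diagonal argument we may assume that each element of $\Z^N$ lies in $N_j$ either for all large $j$ or for no large $j$. The elements of the first kind form a subgroup $N_\infty$. It is finitely generated, so after dropping finitely many terms we have $N_\infty\subsetneq N_j$ for all $j$. The group $\Gamma=\Z^N/N_\infty$ is torsion-free, because each $\Z^N/N_j$ is.

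Let $h$ be the image of the free vector in $\F_2[\Gamma]^n$, and let $\pi_j$ be the induced maps. These are onto, not injective, and escaping. The monomials of each entry of $h$ are distinct, since their images are. Conditions R1 and R2 are clear. A violation of R3 or of admissibility by $h$ would map to one by $\pi_j(h)$.
\end{IEEEproof}

\begin{lemma}\label{down}
Let $h$ be reduced and admissible, of dimension $r\ge2$. There are escaping surjections $\pi_j:\Gamma\to\Z^{r-1}$ such that every $\pi_j(h)$ is reduced and admissible.
\end{lemma}
\begin{IEEEproof}
For a basis $e_1,\dots,e_r$ of $\Gamma$ and an integer $m\ge1$, let $\pi_j$ be the quotient by the primitive vector $jme_1+e_2$. These maps are escaping. For large $j$ they are injective on $S+S$. They then preserve R1 and R2. They also preserve R3, which concerns equations $h_k'h_l=h_l'h_k$ with all exponents in $S+S$. This settles the case $n=3$.

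For $n=2$, write $P/Q=P_0/Q_0$ in lowest terms, so that $Q_0$ is not a unit. By the Nullstellensatz there is a homomorphism $\alpha:\Gamma\to\overline{\F}_2^{\,\times}$ at which $Q_0$ vanishes and $P_0$ does not. Its image is finite and cyclic, of order $m$ say. So we can choose the basis such that $\ker\alpha$ is generated by $me_1,e_2,\dots,e_r$. Then $\alpha$ factors through every $\pi_j$. If $\pi_j(Q)$ divided $\pi_j(P)$, then $\pi_j(Q_0)$ would divide $\pi_j(P_0)$. Evaluation at $\alpha$ rules this out.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Let $\widetilde\T\supset\T$ be the set of thresholds of admissible vectors of all dimensions. We represent each threshold by a reduced vector of weight $d(h)$. By Proposition~\ref{prop}(c), thresholds that stay away from $\esh$ have representatives of bounded weight.

\emph{Well-ordering and closure.} Let distinct elements of $\widetilde\T$ converge to $\tau<\esh$. By Lemma~\ref{up}, a subsequence has the form $\eps^*(\pi_j(h))$. By Proposition~\ref{prop}, $\tau=\eps^*(h)$, and the terms of this subsequence are at most $\tau$. Hence $\widetilde\T\cup\{\esh\}$ is closed and contains no infinite strictly decreasing sequence.

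By Lemma~\ref{down}, Proposition~\ref{prop}(b) and induction on the dimension, $\T$ is dense in $\widetilde\T$. The only admissible vector of dimension $0$ is $(1,1,1)$, which is also a vector over $\Z$. This proves (b), once we know that $\sup\T=\esh$.

\emph{Upper bound on the order type.} Write $X^{(k)}$ for the $k$th derived set of $X$, obtained by passing $k$ times to the set of accumulation points. For $k\ge1$, a bounded well-ordered set $X$ of reals has order type at least $\omega^k$ if and only if $X^{(k)}\neq\emptyset$. Indeed, its closure is homeomorphic to an ordinal, the $k$th derived set of an ordinal consists of the nonzero multiples of $\omega^k$, and $X$ contains all isolated points of its closure.

Let $\T_{d,r}$ be the set of thresholds of reduced admissible vectors of weight at most $d$ and dimension at least $r$. A non-injective surjection lowers the dimension. So Lemma~\ref{up} and Proposition~\ref{prop}(b) show that every accumulation point of $\T_{d,r}$ lies in $\T_{d,r+1}$. By R2, $\T_{d,d}$ is empty. Hence $\T_{d,0}$ has order type less than $\omega^d$. Every proper initial segment of $\T$ stays away from $\esh$, so it lies in some $\T_{d,0}$. Therefore $\T$ has order type at most $\omega^\omega$.

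\emph{Lower bound on the order type.} Call $h$ \emph{tame} if $\ell_h(0;\esh)<1$. Since $\ell_h(0;\eps)$ is nondecreasing in $\eps$, the threshold of a tame vector is not stability-limited. We claim that every tame reduced admissible $h$ of dimension $r\ge1$ has $\eps^*(h)\in\T^{(r-1)}$.

This is clear for $r=1$. For $r\ge2$, take the maps of Lemma~\ref{down}. By Lemmas~\ref{conv} and~\ref{load}(b), $\pi_j(h)$ is tame for large $j$, so its threshold lies in $\T^{(r-2)}$ by induction. By Proposition~\ref{prop}, these thresholds converge to $\eps^*(h)$ and are strictly smaller. This proves the claim.

For $r\ge2$ put $Q=1+D_1+\dots+D_r$. The vectors $(1,Q)$ and $(1,1,Q)$ are reduced and admissible, of dimension $r$. The first has $\kappa(y)=0$, because the Newton polytope of a nonzero multiple of $Q$ is never a segment. The second has $\kappa=1$. Both are tame. So $\T^{(k)}\ne\emptyset$ for all $k$, and the order type is $\omega^\omega$. In particular $\T$ lies in no $\T_{d,0}$, and hence $\sup\T=\esh$.

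\emph{Multiplicity.} Suppose that infinitely many inequivalent encoders have threshold $\tau$. By Lemma~\ref{up}, infinitely many of them are equivalent to quotients $\pi_j(h)$, where $h$ is reduced and has positive dimension. By Proposition~\ref{prop}(b), $\eps^*(h)=\tau$. Proposition~\ref{prop}(a) then forces $\ell_h(0;\tau)=1$.

For SCCs this is impossible. For BCCs it requires $\kappa=3$, and then R1--R3 give $h=(1,1,1)$ with dimension $0$, a contradiction. For PCCs we get
\[
1=\ell_h(0;\tau)\le\ell_{\pi_j(h)}(0;\tau)\le L_{\pi_j(h)}(\tau)=1,
\]
so the thresholds of these encoders are stability-limited. This proves (c).
\end{IEEEproof}

The scalar recursions of \cite{MLG} only require the two component encoders to have the same transfer functions. This requirement leaves little freedom.

\begin{corollary}
Only finitely many inequivalent recursive rate-$1/2$ encoders have the same transfer function $f_1$. Only finitely many inequivalent admissible rate-$2/3$ encoders have the same function $(f_1+f_2+f_3)(x,x,x)$.
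\end{corollary}
\begin{IEEEproof}
For $n=2$ we have $\varphi(0,y)=0$, so $f_1$ determines $\varphi$ and hence the SCC threshold. For $n=3$ the given function determines the BCC threshold. Apply Theorem~\ref{main}(c).
\end{IEEEproof}

\section{Conclusions}

For the three ensembles of \cite{MLG} over the BEC, the potential thresholds form a well-ordered set of order type $\omega^\omega$. An ordinary encoder is a quotient of multidimensional ones, and passing to a quotient never improves the threshold. This is why thresholds accumulate only from below.

The use of a single component code is essential. If fractions $\alpha$ and $1-\alpha$ of each trellis use two different encoders, then $\varphi$ is replaced by a convex combination. The proof of Lemma~\ref{load} applies unchanged, so the threshold is continuous in $\alpha$ and takes all intermediate values.

Our proof does not identify the threshold that follows a given one, nor the size of the gap between them. It also does not extend directly to other channels, since Lemma~\ref{cover} uses the description of the entropy as a rank.

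\end{document}
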